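\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ks}{\mathrm{ks}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Maximum Likelihood with the Wasserstein Coupled Particle Filter:\\ the $\sqrt T$ Threshold for Scalar Mixing Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation from $T$ observations of a hidden Markov model, when the likelihood is replaced by the output of a filter with $N$ particles. The filter resamples by inverting the empirical distribution function and uses the same random numbers for every parameter value, so any two runs form the Wasserstein coupled particle filter of Ballesio et al. We assume a state in a compact interval, Lipschitz densities bounded above and below, a Lipschitz simulator, a regular parametrization, ergodic data, and that $N$ is at least a power of $T$. We prove that the maximizer is asymptotically equivalent to the exact maximum likelihood estimator if $N/\sqrt T\to\infty$. The condition is also necessary, unless an explicit bias vector vanishes. For a contracting simulator the maximization may be over the whole parameter set; for unstable dynamics it is over a fine grid of polynomial size. After one extrapolation in $N$, about $T^{1/3}$ particles suffice, and about $T^{1/4}$ under contraction, up to logarithms. The results follow from a finite-sample bound on the coupled filter. An example shows that its fluctuation terms are sharp up to logarithms, for both stable and unstable dynamics.
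\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) describe a time series as noisy measurements of an unobserved Markov chain. They usually contain a static parameter $\theta$, which has to be learned from the data. This article concerns the maximum likelihood estimator (MLE) of $\theta$ from $T$ observations, when the chain can be simulated but its transition density cannot be evaluated. This is the usual situation for partially observed diffusions.

A particle filter (PF) with $N$ particles estimates the log-likelihood at any given $\theta$; see \cite{kantas} for a review. Under mixing conditions the bias and the variance of this estimate are both of order $T/N$ \cite{bdd}. Accurate values of the log-likelihood therefore need $N\gg T$, at a cost that is more than quadratic in $T$. An optimizer, however, only uses differences between nearby parameter values. If the filters at those values are well coupled, far fewer particles might suffice.

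For a scalar state there is a canonical coupling: sort the particles, and resample by applying the inverse distribution function to common uniform variables. Pitt \cite{pitt} and Malik and Pitt \cite{malik} proposed this for likelihood maximization, with an additional interpolation between neighbouring particles. Ballesio, Jasra, von Schwerin and Tempone \cite{wcpf} used it, without interpolation, to improve the multilevel PF of \cite{mlpf}. They identified the resampling step with the optimal Wasserstein coupling and proved a central limit theorem as $N\to\infty$ at a fixed time. They also observed that unstable dynamics degrade the coupling when $N$ is small. Jasra and Yu \cite{jy} bounded the asymptotic variance uniformly in time. Multilevel filters built on other transport maps are studied in \cite{beh,zhao}.

These results do not say how $N$ should grow with $T$. For independent observations, the classical condition for simulated maximum likelihood is $N/\sqrt T\to\infty$ \cite{gm,lee}. We know of no proof of this condition for the sorted PF. The closest theorem known to us is that of Olsson and Ryd\'en \cite{or}, who maximize PF estimates computed on a grid. It does not exploit a coupling, and its conditions for asymptotic normality require $N$ to grow faster than $T$. Deligiannidis, Doucet and Pitt \cite{ddp} analyse coupled likelihood estimates with $N\ll T$ for random effects models; their evidence for sorted PFs is experimental. The difficulty is that, for $N\ll T$, the error in the log-likelihood diverges and is a discontinuous function of $\theta$. Moreover, a discrepancy created at one resampling step can cause further ones at all later steps.

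We settle the question for HMMs on a compact interval with Lipschitz densities that are bounded above and below, and with a Lipschitz simulator. We assume that $N$ is at least a power of $T$. For the first two items we also assume ergodic data and a regular parametrization.
\begin{itemize}
\item The simulated MLE is asymptotically equivalent to the exact MLE if $N/\sqrt T\to\infty$. Otherwise it is displaced by $-I^{-1}\gamma/N$ along a subsequence, where $I$ is the information matrix and $\gamma$ is explicit. Hence the condition is necessary when $\gamma\ne0$.
\item After a Richardson extrapolation in $N$, it suffices that $N\ge T^{1/3}(\log T)^C$. If the simulator is a contraction, $N\ge T^{1/4}(\log T)^C$ suffices.
\item For two parameters at distance $\delta\ge N^{-2}$, the squared fluctuation of the estimated log-likelihood ratio is at most $T(\delta^2/N+N^{-3})$, up to logarithms. Under contraction $N^{-3}$ improves to $\delta/N^2$. Both $N^{-3}$ and $\delta/N^2$ are attained in an example.
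\end{itemize}
Under contraction the results hold for the maximizer over the whole parameter set. Without contraction they hold for the maximizer over any sufficiently fine grid of polynomial size.

The main observation is that sorting repairs the coupling. If paired particles are at most $b$ apart, the sampling errors of the two distribution functions differ by about $\sqrt{b/N}$. After sorting, this becomes the new displacement. The recursion settles at $b\approx1/N$, whatever the Lipschitz constant of the dynamics, and this is far below the error $N^{-1/2}$ of either filter. Under contraction a second argument reduces the mean displacement to $N^{-2}$. The other tools are known. We use Hilbert's projective metric as in \cite{az}, and a weak error expansion in the manner of \cite{tt}; see \cite{cst,dpr} for such expansions for particle systems. Extrapolation of simulated estimators is discussed in \cite{ks}. We do not treat multivariate states, Gaussian dynamics on the whole line, or the interpolation step of \cite{malik}.

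Section~\ref{sec:model} describes the model and the algorithm. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:example} contains the example. All proofs are in the appendices.

\section{Model and Algorithm}\label{sec:model}

\subsection{Notations}

Let $\mathsf X=[0,1]$. For a measure $\mu$, a kernel $M$ and a function $\varphi$, we write $\mu(\varphi)=\int\varphi\,d\mu$, $M(\varphi)(x)=\int\varphi(z)M(x,dz)$ and $\mu M=\int\mu(dx)M(x,\cdot)$. An absolutely continuous measure is identified with its density. The supremum norm is $\|\cdot\|$, and $\|\nu\|_{\ks}=\sup_z|\nu([0,z])|$. The quantile function of a probability measure $\mu$ is $F_\mu^{-1}(u)=\inf\{z:\mu([0,z])\ge u\}$. Convergence in distribution is denoted by $\Rightarrow$.

\subsection{General Model}

The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, with non-empty interior. The signal starts at a fixed point $x_0$ and evolves as
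\[
X_n=\psi^\theta(X_{n-1},V_n),
\]
where the $V_n$ are i.i.d.\ in an arbitrary measurable space. We call $\psi^\theta$ the simulator. The transition kernel is $M^\theta$, with density $m^\theta$. Given $X_n=x$, the observation $y_n$ has density $g^\theta(\cdot\mid x)$, and we set $G_n^\theta(x)=g^\theta(y_n\mid x)$. The superscript $\theta$ is often omitted.

The predictor $\eta_n$ is the law of $X_n$ given $y_{1:n-1}$. The log-likelihood is
\[
\ell_T(\theta)=\sum_{n=1}^T\log\lambda_n,\qquad\lambda_n=\eta_n(G_n).
\]
Let $H_n$ be the density, with respect to $\eta_n$, of the law of $X_n$ given $y_{1:T}$. Thus
\begin{equation}\label{eq:H}
H_{T+1}=1,\qquad h_n=M(H_{n+1}),\qquad H_n=G_nh_n/\lambda_n,\qquad\eta_n(H_n)=1.
\end{equation}
The leading bias of the PF is described by
\[
\Gamma_T(\theta)=\frac1{2T}\sum_{n=1}^T\eta_n\big((H_n-1)^2\big).
\]
We make the following assumptions, for some $K>1$.
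\begin{itemize}
\item[\bf(A1)] The densities $m^\theta(x,z)$ and $g^\theta(y\mid x)$ take values in $[K^{-1},K]$. The first is $K$-Lipschitz in $(\theta,x,z)$. The second is $K$-Lipschitz in $(\theta,x)$ for every $y$.
\item[\bf(A2)] For every $v$, $|\psi^\theta(x,v)-\psi^{\theta'}(x',v)|\le K(|x-x'|+|\theta-\theta'|)$.
\end{itemize}
Assumption (A2) allows nearby trajectories to separate exponentially fast. The next condition is used only where it is mentioned.
\begin{itemize}
\item[\bf(C)] There is a $\rho<1$ such that $|\psi^\theta(x,v)-\psi^\theta(x',v)|\le\rho|x-x'|$ for all $\theta,x,x',v$.
\end{itemize}

\subsection{Illustration for Partially Observed Diffusions}

Consider $dX_t=a^\theta(X_t)dt+dW_t$, reflected at $0$ and $1$ and observed at integer times, with a drift that is smooth in $(\theta,x)$. Its transition density is positive and smooth, as (A1) requires. Let $V_n$ be the Brownian increments over $[n-1,n]$. Reflection does not increase the distance between two solutions with the same noise, so Gronwall's lemma gives (A2). This covers a double-well drift like that of \cite{wcpf}. If $\sup\partial_xa^\theta<0$, as for an Ornstein--Uhlenbeck drift, then (C) holds with $\rho=\exp(\sup\partial_xa^\theta)$.

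\subsection{Algorithm}

Draw, once and independently of the data, independent uniform variables $U_n^i$ on $(0,1)$ and independent copies $V_n^i$ of $V_1$, for $n\le T$ and $i\le N$. For a given $\theta$, let $\bar\eta_0^N$ be the point mass at $x_0$. For $n=1,\dots,T$:
\begin{enumerate}
\item Sort the atoms of $\bar\eta^N_{n-1}$ to obtain $Q_{n-1}=F^{-1}_{\bar\eta^N_{n-1}}$.
\item Set $X_n^i=\psi^\theta\big(Q_{n-1}(U_n^i),V_n^i\big)$ for $i\le N$.
\item Let $\eta_n^N$ be the empirical measure of $X_n^{1:N}$, and set $\bar\eta_n^N(\varphi)=\eta_n^N(G_n\varphi)/\eta_n^N(G_n)$.
\end{enumerate}
The output, which costs $\mathcal O(TN\log N)$, is
\[
\ell_T^N(\theta)=\sum_{n=1}^T\log\eta_n^N(G_n).
\]
For one value of $\theta$ this is the bootstrap PF with multinomial resampling. For any two values it is the coupled filter of \cite{wcpf}.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Likelihood Surface}

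Define the error that remains when the leading bias is removed:
\[
\cE^N(\theta)=\ell_T^N(\theta)-\ell_T(\theta)+\frac TN\Gamma_T(\theta).
\]

\begin{theorem}\label{thm:surface}
Assume (A1--2) and let $\kappa,A>0$. There is a $C<\infty$ such that the following holds for all $N\ge C$, all $T\le N^\kappa$ and all data. Write $\delta=|\theta-\theta'|+N^{-2}$.
\begin{enumerate}
\item[(i)] Let $\Theta_N\subset\Theta$ be a fixed set of at most $N^\kappa$ points. On an event of probability at least $1-N^{-A}$, for all $\theta,\theta'\in\Theta_N$,
\[
|\cE^N(\theta)-\cE^N(\theta')|\le(\log N)^C\Big\{\sqrt{\frac TN}\Big(\delta+\frac1N\Big)+\frac{T\delta}{N^2}\Big\}.
\]
\item[(ii)] Assume also (C). On an event of probability at least $1-N^{-A}$, for all $\theta,\theta'\in\Theta$,
\[
|\cE^N(\theta)-\cE^N(\theta')|\le(\log N)^C\Big\{\sqrt{\frac TN}\Big(\delta+\sqrt{\frac\delta N}\Big)+\frac{T\delta}{N^2}\Big\}.
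\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:surface}. In each bound the first term is a martingale fluctuation and the second is higher-order bias.

For a single pair of models, the proof only uses that $m$, $g$ and $\psi$ differ uniformly by $\mathcal O(\delta)$. It therefore applies to a fine and a coarse model with this property. Up to logarithms, the fluctuation then has the forward rate $\delta\sqrt{T/N}$ whenever $N\ge1/\delta$. Neither contraction nor a change of measure is needed for this.

\subsection{Maximum Likelihood}

\begin{itemize}
\item[\bf(A3)] The data are stationary and ergodic. The densities $m^\theta$ and $g^\theta$ are $C^3$ in $\theta$, with uniformly bounded derivatives.
\end{itemize}
Under (A1) and (A3), $\ell_T/T$ and $\Gamma_T$ converge almost surely in $C^2(\Theta)$ to deterministic functions $\ell_\infty$ and $\Gamma_\infty$ (Lemma~\ref{lem:ergodic}).
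\begin{itemize}
\item[\bf(A4)] The function $\ell_\infty$ has a unique maximizer $\theta_*$. It lies in the interior of $\Theta$, and $I=-\nabla^2\ell_\infty(\theta_*)$ is positive definite.
\end{itemize}
The model may be misspecified. Let $\hat\theta_T$ be the exact MLE, and set $\gamma=\nabla\Gamma_\infty(\theta_*)$. We let $N=N_T$ satisfy $T\le N^\kappa$ for some fixed $\kappa$, and consider two cases.
\begin{itemize}
\item \emph{General case.} $\Theta_N\subset\Theta$ is a fixed set of at most $N^\kappa$ points, and every point of $\Theta$ is within $N^{-2}$ of it. Set $r_T=(TN)^{-1/2}+T^{-1/4}N^{-3/4}$.
\item \emph{Contracting case.} (C) holds, and $\Theta_N$ is either such a set or all of $\Theta$. Set $r_T=(TN)^{-1/2}+T^{-1/3}N^{-2/3}$.
\end{itemize}
The simulated MLE $\hat\theta_T^N$ is any measurable choice of a point of $\Theta_N$ at which $\ell_T^N$ is within $TN^{-4}$ of its supremum over $\Theta_N$. We call an estimator \emph{efficient} if its distance from $\hat\theta_T$, multiplied by $\sqrt T$, tends to zero in probability.

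\begin{theorem}\label{thm:mle}
Assume (A1--4) and $T\le N^\kappa$. In either case there is a $C$ such that, almost surely as $T\to\infty$,
\begin{equation}\label{eq:main}
\hat\theta_T^N-\hat\theta_T=-\frac{I^{-1}\gamma+o(1)}N+\mathcal O\big(r_T(\log N)^C\big).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $N/\sqrt T\to\infty$, then $\hat\theta_T^N$ is efficient.
\item[(ii)] If $\gamma\ne0$ and $\hat\theta_T^N$ is efficient, then $N/\sqrt T\to\infty$.
\item[(iii)] If $N/\sqrt T\to c\in(0,\infty)$ and $\sqrt T(\hat\theta_T-\theta_*)\Rightarrow\mathcal N_p(0,\Sigma)$, then
\[
\sqrt T(\hat\theta^N_T-\theta_*)\Rightarrow\mathcal N_p\big(-c^{-1}I^{-1}\gamma,\Sigma\big).
\]
\end{enumerate}
\end{theorem}

For the asymptotic normality of the exact MLE in well-specified models, with $\Sigma=I^{-1}$, see \cite{dmr}.

\subsection{Extrapolation}

At the threshold, simulation adds a bias and no variance. This suggests running two filters, with $N$ and $2N$ particles. Let $\tilde\theta_T^N$ maximize $2\ell_T^{2N}-\ell_T^N$ over $\Theta_N$, with the same tolerance as before.

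\begin{theorem}\label{thm:extra}
Assume (A1--4) and $T\le N^\kappa$. There is a $C$ such that, almost surely,
\[
|\tilde\theta_T^N-\hat\theta_T|=\mathcal O\big((r_T+N^{-2})(\log N)^C\big).
\]
Hence, for a suitable $C'$, $\tilde\theta_T^N$ is efficient if $N\ge T^{1/3}(\log T)^{C'}$ in the general case, and if $N\ge T^{1/4}(\log T)^{C'}$ in the contracting case.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:mle}. Up to logarithms, one evaluation of the objective thus costs $T^{3/2}$ without extrapolation, and $T^{4/3}$ or $T^{5/4}$ with it.

\section{An Example}\label{sec:example}

Let $\Theta=[1/4,1/2]$, $y_n\in\{-1,1\}$, $0<\epsilon\le1/4$ and
\[
g^\theta(y\mid x)=\tfrac12(1+\theta yx),\qquad m(x,z)=1+\epsilon(2x-1)(2z-1).
\]
Let $\chi(t)$ be the distance from $t$ to $2\mathbb Z$, and let $V_n$ be uniform on $[0,2]$. For every $\omega\ge0$,
\[
\psi(x,v)=F^{-1}_{M(x,\cdot)}\big(\chi(v+\omega x)\big)
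\]
is a simulator of this same model. It is a contraction when $\omega=0$, and it is unstable when $\omega$ is large.

\begin{prop}\label{prop:example}
Let $\epsilon$ be small enough.
\begin{enumerate}
\item[(i)] (A1--2) hold, and so does (C) if $\omega=0$. If the data come from the stationary model with $\theta=3/8$, then (A3--4) hold and $\gamma\ne0$.
\item[(ii)] Let $N\le T\le N^\kappa$ and $|\theta-\theta'|=N^{-\beta}$. There is a $c>0$ such that, for large $N$ and all data,
\[
\Var\big[\ell_T^N(\theta)-\ell_T^N(\theta')\big]\ge
\begin{cases}
cT|\theta-\theta'|N^{-2}&\text{if }\omega=0\text{ and }1<\beta<2,\\
cTN^{-3}&\text{if }\omega\text{ is a large constant and }1<\beta<3/2.
\end{cases}
\]
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:example}. By (i), the $\sqrt T$ threshold is exact in this model. By (ii), the fluctuation terms in Theorem~\ref{thm:surface} are sharp up to logarithms, and instability can increase the variance when $N\ll1/\delta$. This agrees qualitatively with the experiments in \cite{wcpf}. At the statistical scale $|\theta-\theta'|=T^{-1/2}$, the two lower bounds approach order one as $N$ decreases to $T^{1/4}$ and $T^{1/3}$ respectively. This is a statement about the surface; we do not prove that the conditions of Theorem~\ref{thm:extra} are necessary for the estimator.

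\appendix

\section{Proofs for the Likelihood Surface}\label{app:surface}

We assume (A1--2) and $T\le N^\kappa$, and take $N$ large. Constants $c,C$ do not depend on $n$, $N$, $T$, $\theta$, $\theta'$ or the data. Put $L=\log N$. We write $x\lesssim y$ for $x\le CL^Cy$. A statement holds \emph{with high probability} (w.h.p.) if, for every $A$, its constants can be chosen so that it has probability at least $1-N^{-A}$. Polynomially many such statements, with common constants, hold simultaneously w.h.p.

Fix $\theta,\theta'$ and $\delta=|\theta-\theta'|+N^{-2}$. A prime marks a quantity that belongs to $\theta'$. Set
\[
\sigma=N^{-1/2}(\delta+N^{-1})\ \text{ in general},\qquad\sigma=N^{-1/2}\big(\delta+\sqrt{\delta/N}\big)\ \text{ under (C)}.
\]
In both cases $\sigma\ge N^{-2}$.

Let $\cF_n$ be generated by the random numbers up to time $n$. Given $\cF_{n-1}$, the pairs $(X_n^i,X_n'^i)$ are i.i.d., and $X_n^i$ has density $\mu_n=\bar\eta^N_{n-1}M$, with values in $[K^{-1},K]$. Put $\xi_n=\eta_n^N-\mu_n$ and $\zeta_n=\xi_n-\xi_n'$. Let $w_{n,r}$ be the $L^r(0,1)$ norm of $Q_n-Q_n'$.

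Let $\cU$ be the convex set of $u\in L^2(\mathsf X)$ with $K^{-2}\le u\le K^2$. The functions
\[
q_n(x)=G_n(x)m(x,\cdot),\qquad u_0=m(x_0,\cdot),\qquad u_n=\eta_n^N(q_n),\qquad\bar u_n=\mu_n(q_n)
\]
belong to $\cU$. Put $\Delta_n=u_n-\bar u_n$. Since $\mu_{n}$ is proportional to $u_{n-1}$, we have $\bar u_n=\Psi_n(u_{n-1})$, where
\[
\Psi_n(u)=\int u(x)q_n(x)\,dx\Big/\int u(x)\,dx.
\]
Set $\Psi_{n,k}=\Psi_k\circ\dots\circ\Psi_{n+1}$, with $\Psi_{n,n}$ the identity. Fr\'echet derivatives in $L^2(\mathsf X)$ are denoted by $D$.

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
Lemma~\ref{lem:expansion} with $J=3$ and Lemma~\ref{lem:mart} show that, for a fixed pair of parameters, w.h.p.
\begin{equation}\label{eq:pair}
|\cE^N(\theta)-\cE^N(\theta')|\lesssim\sqrt T\sigma+T\delta/N^2.
\end{equation}
A union bound gives (i). For (ii), use Lemma~\ref{lem:cover} with $B\ge\kappa+4$. By its first part, \eqref{eq:pair} holds simultaneously for all pairs of variants with at most $p$ entries at points of the net, since there are polynomially many. By its second part, every run is approximated by one of these. The functions $\ell_T$ and $T\Gamma_T$ are $CT$-Lipschitz by Lemma~\ref{lem:exact}, so the total approximation error is $\mathcal O(TN^{-B})=\mathcal O(\sigma)$.
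\end{proof}

\subsection{Technical Results}

For positive functions let $d_H(f,f')=\sup\log(f/f')-\inf\log(f/f')$. This distance is unchanged when both arguments are multiplied by the same positive function. By Birkhoff's theorem \cite{birkhoff}, an integral operator whose kernel takes values in $[K^{-1},K]$ contracts $d_H$ by a factor $\tau=\tau(K)<1$. For probability densities bounded by $K$ we have $\|f-f'\|\le Kd_H(f,f')$.

\begin{lem}\label{lem:exact}
\begin{enumerate}
\item[(a)] $H_n$ and $h_n$ take values in $[c,C]$ and are $C$-Lipschitz in $x$. Also $\eta_n$, $\lambda_n$ and $H_n$ are $C$-Lipschitz in $\theta$, in supremum norm.
\item[(b)] On $\cU$, every derivative of $\Psi_{n,k}$ of fixed order $j\ge1$ is $\mathcal O(\tau^{k-n})$. Every derivative of $\Psi_{n,k}-\Psi'_{n,k}$ of fixed order $j\ge0$ is $\mathcal O(\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\sup h_n\le K^2\inf h_n$, and $h_n$ has mean one under the filter. This and (A1) give the bounds and the regularity in $x$. Birkhoff's theorem gives
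\begin{align*}
d_H(\eta_{n+1},\eta'_{n+1})&\le\tau d_H(\eta_n,\eta_n')+C|\theta-\theta'|,\\
d_H(H_n,H_n')&\le\tau d_H(H_{n+1},H'_{n+1})+C|\theta-\theta'|.
\end{align*}
Both distances are thus $\mathcal O(|\theta-\theta'|)$. The normalizations $\eta_n(1)=\eta_n(H_n)=1$ turn this into bounds in supremum norm.

(b) For $k>n$,
\[
\Psi_{n,k}(u)=\int u(x)\alpha(x)q_{n,k}(x)\,dx\Big/\int u(x)\alpha(x)\,dx.
\]
Here $\alpha(x)$ is proportional to $\E[\prod_{j=n+1}^{k-1}G_j(X_j)\mid X_{n+1}=x]$, with $\alpha(0)=1$. The function $q_{n,k}(x)\in\cU$ is the mean of $q_k$ under the predictor started from $X_{n+1}=x$. As in (a), $\alpha$ takes values in $[c,C]$, and $\alpha$ and $q_{n,k}$ are $C$-Lipschitz in $\theta$. Birkhoff's theorem also gives $\|q_{n,k}(x)-q_{n,k}(0)\|\le C\tau^{k-n}$. So $\Psi_{n,k}-q_{n,k}(0)$ is a linear map of norm $\mathcal O(\tau^{k-n})$, divided by a bounded linear functional that is at least $c$ on $\cU$. Both claims follow from the quotient rule.
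\end{proof}

The next lemma is the central estimate. Put $f_{n,z}(x)=G_n(\min\{x,z\})$.

\begin{lem}\label{lem:coupling}
Let $\varphi_n$ be any deterministic $C$-Lipschitz functions. W.h.p., for all $n\le T$,
\begin{gather*}
w_{n,\infty}\lesssim\delta+N^{-1},\qquad\|\Delta_n\|+\|\Delta_n'\|\lesssim N^{-1/2},\qquad\|\mu_n-\mu_n'\|\lesssim\delta+\sigma,\\
\|\Delta_n-\Delta_n'\|+\sup_z|\zeta_n(f_{n,z})|+|\zeta_n(\varphi_n)|\lesssim\sigma.
\end{gather*}
\end{lem}

\begin{proof}
\emph{Step 1: sampling errors.} Set $b_n=w_{n-1,\infty}+\delta+N^{-1}$ and $v_n=w_{n-1,2}+\delta$. By (A2), $|X_n^i-X_n'^i|$ is at most $Kb_n$, and its conditional $L^2$ norm is at most $Kv_n$. Define
\begin{gather*}
Z_n=\frac1N\sum_{i=1}^N\Big|\int_{X_n^i}^{X_n'^i}H_n(z)\,dz\Big|,\\
t_n=\|\Delta_n-\Delta_n'\|+\sup_z|\zeta_n(f_{n,z})|+|\zeta_n(\varphi_n)|+\big|Z_n-\E[Z_n\mid\cF_{n-1}]\big|.
\end{gather*}
W.h.p., for all $n\le T$,
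\begin{align}
&\|\xi_n\|_{\ks}+\|\xi_n'\|_{\ks}\lesssim N^{-1/2},\label{eq:e1}\\
&c|\mathsf J|\le\eta_n^N(\mathsf J),\ \eta_n'^N(\mathsf J)\le C|\mathsf J|\quad\text{for all intervals $\mathsf J\subset\mathsf X$ with }|\mathsf J|\ge CL/N,\label{eq:e2}\\
&\|\zeta_n\|_{\ks}\lesssim\sqrt{b_n/N},\label{eq:e3}\\
&t_n\lesssim v_nN^{-1/2}+b_n/N.\label{eq:e4}
\end{align}
Each bound follows from Bernstein's inequality, conditionally on $\cF_{n-1}$, and a union bound over a grid. The first two are standard. For \eqref{eq:e3}, a point $z$ can separate $X_n^i$ from $X_n'^i$ only if $|X_n^i-z|\le Kb_n$, which has probability at most $2K^2b_n$. Use a grid of mesh $1/N$, then \eqref{eq:e2} between grid points, and note that $b_n\ge1/N$. For \eqref{eq:e4}, each term of $t_n$ is a centred average of variables bounded by $C(|X_n^i-X_n'^i|+\delta)$. The variables are Lipschitz in the index of each supremum, so a grid of mesh $N^{-2}$ suffices.

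From now on we work on this event. Integration by parts and \eqref{eq:e1} bound $\Delta_n$ and $\Delta_n'$. Put $t=\max_nt_n$.

\emph{Step 2: predictive densities.} Let $e_n=d_H(\mu_n,\mu_n')$. We have $e_1\le C\delta$, $d_H(\bar u_n,\bar u_n')\le\tau e_n+C\delta$ and $\|\bar u_n-\bar u_n'\|\le C(e_n+\delta)$. Writing $u_n=\bar u_n(1+\Delta_n/\bar u_n)$ gives
\[
e_{n+1}\le d_H(\bar u_n,\bar u_n')+C\Big\|\frac{\Delta_n}{\bar u_n}-\frac{\Delta_n'}{\bar u_n'}\Big\|\le(\tau+C\|\Delta_n'\|)e_n+C(\delta+t).
\]
For large $N$ the coefficient of $e_n$ is at most $(1+\tau)/2$. Hence
\begin{equation}\label{eq:macro}
\|\mu_n-\mu_n'\|\le C(\delta+t).
\end{equation}
Similarly $d_H(\mu_{n+1},\eta_{n+1})\le\tau d_H(\mu_n,\eta_n)+C\|\Delta_n\|$, so that
\begin{equation}\label{eq:lambda}
|\eta_n^N(G_n)-\lambda_n|\lesssim N^{-1/2}.
\end{equation}

\emph{Step 3: the effect of sorting.} Let $F_n$ and $\bar F_n$ be the distribution functions of $\eta_n^N$ and $\bar\eta_n^N$. Let $\bar F_n^\circ$ be that of $\eta_n'^N$ reweighted by $G_n$ instead of $G_n'$. Put $\nu_n=\eta_n^N-\eta_n'^N=\mu_n-\mu_n'+\zeta_n$. Since $G_n\mathbb I_{[0,z]}=G_n(z)\mathbb I_{[0,z]}+f_{n,z}-G_n(z)$, we have the identity
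\begin{equation}\label{eq:cdf}
\bar F_n(z)-\bar F_n'(z)=\frac{G_n(z)}{\eta_n^N(G_n)}\big(F_n(z)-F_n'(z)\big)+R_n(z),
\end{equation}
where
\begin{equation}\label{eq:R}
R_n(z)=\frac{\nu_n(f_{n,z})-\bar F_n^\circ(z)\nu_n(f_{n,1})}{\eta_n^N(G_n)}+\bar F_n^\circ(z)-\bar F_n'(z).
\end{equation}
By \eqref{eq:macro}, $\|R_n\|\le C(\delta+t)$ and $\|\bar F_n-\bar F_n'\|\le C(\delta+t+\|\zeta_n\|_{\ks})$.

If $Q_n(u)<z<Q_n'(u)$, then $\bar F_n(z)-\bar F_n'(z)\ge\bar\eta_n^N((Q_n(u),z])$. By \eqref{eq:e2} and symmetry,
\[
w_{n,\infty}\le C\|\bar F_n-\bar F_n'\|+CL/N.
\]
Let $b=\max_{n\le T}w_{n,\infty}+\delta+N^{-1}$. As $v_n\le b\le C$, \eqref{eq:e3} and \eqref{eq:e4} give
\[
b\lesssim\delta+N^{-1}+\sqrt{b/N}.
\]
Therefore $b\lesssim\delta+N^{-1}$, and $t\lesssim N^{-1/2}(\delta+N^{-1})$ by \eqref{eq:e4}. This proves the lemma in the general case.

\emph{Step 4: contraction.} Assume (C). For each $z$, the set of $u$ for which $z$ separates $Q_n(u)$ from $Q_n'(u)$ has measure $|\bar F_n(z)-\bar F_n'(z)|$. Hence
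\[
s_n:=\int h_n|\bar F_n-\bar F_n'|=\int_0^1\Big|\int_{Q_n(u)}^{Q_n'(u)}h_n(z)\,dz\Big|du\ \ge\ c\,w_{n,1}.
\]
By \eqref{eq:cdf}, \eqref{eq:H} and the bound $\int H_n|F_n-F_n'|\le Z_n$,
\[
s_n\le\frac{\lambda_n}{\eta_n^N(G_n)}Z_n+C(\delta+t).
\]
For $x<x'$, a change of variables gives
\[
\E\Big|\int_{\psi^\theta(x,V_1)}^{\psi^\theta(x',V_1)}H_n(z)\,dz\Big|\le\rho\int_x^{x'}\E\big[H_n(\psi^\theta(z,V_1))\big]dz=\rho\int_x^{x'}h_{n-1}(z)\,dz.
\]
Replacing $\theta$ by $\theta'$ in one endpoint costs $C\delta$. So $\E[Z_n\mid\cF_{n-1}]\le\rho s_{n-1}+C\delta$. By \eqref{eq:lambda},
\[
s_n\le\tfrac{1+\rho}2s_{n-1}+C(\delta+t),\qquad s_0=0.
\]
Thus $w_{n,1}\le C(\delta+t)$. Since $w_{n,2}^2\le w_{n,1}w_{n,\infty}$, \eqref{eq:e4} yields
\[
t\lesssim\sqrt{(\delta+t)(\delta+N^{-1})/N}+(\delta+N^{-1})/N.
\]
As $(\delta+N^{-1})/N\le2\delta$, it follows that $t\lesssim\sqrt{\delta(\delta+N^{-1})/N}\le\sigma$.
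\end{proof}

Consider a family of real functions $W$, indexed by $n$ and $\theta$, each smooth on a neighbourhood of $\cU$ in $L^2(\mathsf X)$. We call it \emph{regular} if, for every $j\ge1$ and uniformly on $\cU$, the operator norm of $D^jW$ is at most $C_j$ and that of $D^jW-D^jW'$ is $\lesssim\delta$. By Lemma~\ref{lem:exact}, the family
\[
\Lambda_n(u)=\log\int u(z)H_{n+1}(z)\,dz
\]
is regular.

\begin{lem}\label{lem:expansion}
Fix $J\ge1$. There are regular families $W_n^{(j)}$, with $W_n^{(0)}=\Lambda_n$, and deterministic functions $B_j$ with the following property. Put $W_n=\sum_{j=0}^JN^{-j}W_n^{(j)}$ and $d_n=W_n(u_n)-\E[W_n(u_n)\mid\cF_{n-1}]$. Then, surely,
\[
\ell_T^N(\theta)-\ell_T(\theta)=\sum_{j=1}^J\frac{B_j(\theta)}{N^j}+\sum_{n=1}^Td_n+\mathcal O(TN^{-J-1}).
\]
Moreover $B_1=-T\Gamma_T$ and $|B_j(\theta)-B_j(\theta')|\lesssim T\delta$.
\end{lem}

\begin{proof}
By \eqref{eq:H}, $\eta_n^N(H_n)=\eta_n^N(G_n)\mu_{n+1}(H_{n+1})/\lambda_n$. Since $\mu_1(H_1)=\mu_{T+1}(H_{T+1})=1$,
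\begin{equation}\label{eq:tele}
\ell_T^N-\ell_T=\sum_{n=1}^T\log\frac{\eta_n^N(H_n)}{\mu_n(H_n)}=\sum_{n=1}^T\big\{\Lambda_n(u_n)-\Lambda_n(\bar u_n)\big\}.
\end{equation}

Let $W$ be regular. Given $u_{n-1}=u$, $\Delta_n$ is the average of the i.i.d.\ bounded centred variables $\tilde q^{\,i}=q_n(X_n^i)-\Psi_n(u)$. Expand $W(u_n)$ around $\Psi_n(u)$ to order $2J+1$. The remainder has mean $\mathcal O(N^{-J-1})$ by the Marcinkiewicz--Zygmund inequality. The term of order $k$ has mean
\[
\frac1{k!}\sum_{\mathcal P}\frac{N(N-1)\cdots(N-|\mathcal P|+1)}{N^k}\,\E\Big[D^kW(\Psi_n(u))\big[\tilde q^{\,\mathcal P(1)},\dots,\tilde q^{\,\mathcal P(k)}\big]\Big].
\]
The sum is over partitions $\mathcal P$ of $\{1,\dots,k\}$ without singletons, and $\mathcal P(l)$ is the number of the block containing $l$. Only powers $N^{-i}$ with $i\ge k/2$ occur. Collecting them,
\begin{equation}\label{eq:weak}
\E[W(u_n)\mid\cF_{n-1}]=W(\bar u_n)+\sum_{i=1}^JN^{-i}\cA_{n,i}W(u_{n-1})+\mathcal O(N^{-J-1}).
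\end{equation}
Each $\cA_{n,i}W$ is a finite linear combination of the expectations above, which are integrals against products of the density $u/\int u$. By the chain and product rules, $\cA_{n,i}W$ is regular, and it satisfies the two bounds in the definition for $j=0$ as well. Also $\cA_{n,1}W(u)=\frac12\E\,D^2W(\Psi_n(u))[\tilde q^{\,1},\tilde q^{\,1}]$.

For $j\ge1$ define, by induction on $j$,
\[
S_n^{(j)}=\sum_{i=1}^j\cA_{n,i}W_n^{(j-i)},\qquad W_n^{(j)}=\sum_{k=n+1}^TS_k^{(j)}\circ\Psi_{n,k-1},\qquad B_j=W_0^{(j)}(u_0).
\]
By Lemma~\ref{lem:exact}(b), each derivative of positive order of $S_k^{(j)}\circ\Psi_{n,k-1}$ is $\mathcal O(\tau^{k-n})$, and it changes by $\lesssim\delta$ when $\theta$ is replaced by $\theta'$. Since $\sum_l\min\{\delta,\tau^l\}\le CL\delta$, the family $W_n^{(j)}$ is regular. Each of the $T$ summands of $B_j$ changes by $\lesssim\delta$. As $\Psi_{0,n-1}(u_0)$ is proportional to $\eta_n$, the $n$th summand of $B_1$ equals $-\frac12\eta_n((H_n-1)^2)$.

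Finally let $P_n=W_n-\Lambda_n$, so that $P_T=0$. By construction $W_{n-1}^{(j)}=W_n^{(j)}\circ\Psi_n+S_n^{(j)}$ for $j\ge1$. So \eqref{eq:weak} gives
\[
\E[W_n(u_n)\mid\cF_{n-1}]=\Lambda_n(\bar u_n)+P_{n-1}(u_{n-1})+\mathcal O(N^{-J-1}).
\]
The $n$th term of \eqref{eq:tele} is therefore $d_n+P_{n-1}(u_{n-1})-P_n(u_n)+\mathcal O(N^{-J-1})$. Summing over $n$ completes the proof.
\end{proof}

\begin{lem}\label{lem:mart}
Let
\[
Y_n=\{W_n(u_n)-W_n(\bar u_n)\}-\{W_n'(u_n')-W_n'(\bar u_n')\},\qquad Y_n^0=D\Lambda_n(\bar u_n)[\Delta_n-\Delta_n'].
\]
W.h.p., $|Y_n-Y_n^0|\lesssim N^{-1/2}(\delta+\sigma)$ for all $n\le T$, and $|\sum_{n}(d_n-d_n')|\lesssim\sqrt T\sigma$.
\end{lem}

\begin{proof}
We have
\begin{align*}
Y_n={}&\int_0^1DW_n(\bar u_n+s\Delta_n)[\Delta_n-\Delta_n']\,ds\\
&+\int_0^1\big\{DW_n(\bar u_n+s\Delta_n)-DW_n'(\bar u_n'+s\Delta_n')\big\}[\Delta_n']\,ds.
\end{align*}
Use regularity and Lemma~\ref{lem:coupling}. The derivative in the first integral differs from $D\Lambda_n(\bar u_n)$ by $\lesssim N^{-1/2}$. The difference in braces has norm $\lesssim\delta+\sigma$. This proves the first claim. As $N^{-1/2}\delta\le\sigma$, it also shows that w.h.p.\ $|Y_n|\le\bar\sigma$ for all $n$, for some deterministic $\bar\sigma\lesssim\sigma$.

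Now $d_n-d_n'=Y_n-\E[Y_n\mid\cF_{n-1}]$. Split $Y_n$ according to whether $|Y_n|\le\bar\sigma$. By Azuma's inequality the bounded parts, once centred, have a sum $\lesssim\sqrt T\sigma$ w.h.p. Since $|Y_n|\le C$ always, the centred sum of the other parts has $L^1$ norm at most $CTN^{-A}$, where $A$ is arbitrary. Markov's inequality concludes the proof.
\end{proof}

It remains to pass from a net to all of $\Theta$. Continuity cannot be used, because $\ell_T^N$ has jumps. A \emph{variant} is a run of the algorithm, at some parameter, that is modified by a fixed list of entries $(n,i,\pm)$ with distinct pairs $(n,i)$. For each entry, the ancestor $Q_{n-1}(U_n^i)$ is replaced by the next atom of $\bar\eta^N_{n-1}$ above or below it, if there is one.

\begin{lem}\label{lem:cover}
Assume (C).
\begin{enumerate}
\item[(a)] The bound \eqref{eq:pair} holds w.h.p.\ for any two fixed variants with at most $p$ entries each.
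\item[(b)] Given $A$, let $B$ be large enough, and fix an $N^{-B}$-net of $\Theta$ with at most $CN^{Bp}$ points. On an event of probability at least $1-N^{-A}$, for every $\theta\in\Theta$ there is a variant at a nearest net point, with at most $p$ entries, whose output is within $CTN^{-B}$ of $\ell_T^N(\theta)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Call \emph{nominal} the particles that a variant would produce at time $n$ if its entries for that time were ignored. Given $\cF_{n-1}$, they have the law used in Step 1 of Lemma~\ref{lem:coupling}, so they satisfy \eqref{eq:e1}--\eqref{eq:e4} w.h.p.

By \eqref{eq:e2} at time $n-1$, adjacent atoms are $\mathcal O(L/N)$ apart. Passing to the actual particles thus moves at most $p$ of them in each filter, each by $\mathcal O(L/N)$. This changes the masses of intervals by $\mathcal O(1/N)$. It changes $t_n$ by $\mathcal O(L/N^2)$, where $Z_n$ is still centred at the conditional mean of its nominal version. Since $b_n\ge1/N$, the bounds \eqref{eq:e1}--\eqref{eq:e4} remain valid with other constants. Steps 2--4 are unchanged.

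In Lemmas~\ref{lem:expansion} and~\ref{lem:mart}, define $d_n$ and $Y_n$ with the nominal $u_n$ and $u_n'$. This adds an error $\mathcal O(L/N^2)\lesssim\sigma$ at no more than $2p$ times.

(b) Let $\vartheta$ be a net point nearest to $\theta$, and put $\varepsilon=KN^{-B}/(1-\rho)$. We build a variant at $\vartheta$ whose $i$th particle is always within $\varepsilon$ of the $i$th particle of the run at $\theta$.

Suppose that this holds at time $n-1$. Let $\tilde Q$ be the quantile function of the variant at that time, extended by constants outside $(0,1)$. The two vectors of normalized weights differ by at most $C_1\varepsilon$ in $\ell^1$, so
\[
\tilde Q(u-C_1\varepsilon)-\varepsilon\le Q_{n-1}(u)\le\tilde Q(u+C_1\varepsilon)+\varepsilon.
\]
Call $(n,i)$ \emph{ambiguous} if $U_n^i$ is within $C_1\varepsilon$ of a jump point of $\tilde Q$. If it is not ambiguous, the two ancestors are within $\varepsilon$ of each other. If it is, only one jump is involved, because the jump points are at least $1/(K^2N)$ apart. The point $Q_{n-1}(U_n^i)$ is within $\varepsilon$ of some atom of the variant. By the display, it is then within $\varepsilon$ of one of the two atoms adjacent to the jump. We select that atom, adding an entry if necessary. At time $n$ the distances are at most $\rho\varepsilon+KN^{-B}=\varepsilon$. The two outputs therefore differ by at most $CT\varepsilon$.

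Suppose that more than $p$ entries are used. Then the first $p+1$ of them, in order of time, form a list all of whose entries are ambiguous in the variant that this list defines. For a fixed list and net point, successive conditioning shows that this has probability at most $(2C_1\varepsilon N)^{p+1}$. The union bound is
\[
CN^{Bp}(2NT)^{p+1}(2C_1\varepsilon N)^{p+1}\le CN^{-B}(N^2T)^{p+1},
\]
which is below $N^{-A}$ when $B$ is large.
\end{proof}

\section{Proofs for the Estimators}\label{app:mle}

\begin{lem}\label{lem:ergodic}
Under (A1) and (A3), $\ell_T/T$ and $\Gamma_T$ converge almost surely in $C^2(\Theta)$ to deterministic limits.
\end{lem}

\begin{proof}
Let $\phi_n(\theta)$ be $\log\lambda_n$ or $\eta_n((H_n-1)^2)$. Let $\phi_{n,k}$ be the same quantity for the model that uses only the observations at times in $[n-k,n+k]\cap[1,T]$, started from $x_0$ just before this window. By Birkhoff's theorem, $\|\phi_{n,k+1}-\phi_{n,k}\|\le C\tau^k$.

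Each $\phi_{n,k}$ is built from ratios of integrals of products of $\mathcal O(k)$ positive factors with bounded logarithmic derivatives in $\theta$. Hence $\|\phi_{n,k}\|_{C^3}\le Ck^3$ for $k\ge1$. The interpolation inequality $\|f\|_{C^2}\le C\|f\|^{1/3}\|f\|_{C^3}^{2/3}$ now gives
\[
\|\phi_n-\phi_{n,k}\|_{C^2}\le C\sum_{j\ge k}j^2\tau^{j/3},
\]
uniformly in $n$, $T$ and the data. For $k<n\le T-k$, $\phi_{n,k}$ is a fixed bounded $C^2(\Theta)$-valued function of $y_{n-k:n+k}$. Apply the ergodic theorem in this separable Banach space, and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Take $A=2\kappa$ in Theorem~\ref{thm:surface}. By the Borel--Cantelli lemma, its bound holds almost surely for all large $T$.

Let $f_T=\ell_T/T-\Gamma_T/N$, so that $\ell_T^N=Tf_T+\cE^N$. By Lemma~\ref{lem:ergodic}, $f_T\to\ell_\infty$ in $C^2(\Theta)$. By (A4), for large $T$ it has an interior maximizer $\theta_T^\circ\to\theta_*$, and
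\begin{equation}\label{eq:quad}
c|\theta-\theta_T^\circ|^2\le f_T(\theta_T^\circ)-f_T(\theta)\le C|\theta-\theta_T^\circ|^2,\qquad\theta\in\Theta.
\end{equation}
The same is true of $\ell_T/T$ and $\hat\theta_T$. The first-order conditions give
\[
\frac{\gamma+o(1)}N=\frac{\nabla\ell_T(\theta_T^\circ)-\nabla\ell_T(\hat\theta_T)}T=-(I+o(1))(\theta_T^\circ-\hat\theta_T).
\]
So $\theta_T^\circ-\hat\theta_T=-(I^{-1}\gamma+o(1))/N$.

Choose $\vartheta\in\Theta_N$ within $N^{-2}$ of $\theta_T^\circ$, and let $\delta=|\hat\theta_T^N-\vartheta|+N^{-2}$. By \eqref{eq:quad} and the definition of $\hat\theta_T^N$,
\[
cT\delta^2\le CTN^{-4}+|\cE^N(\hat\theta_T^N)-\cE^N(\vartheta)|.
\]
Theorem~\ref{thm:surface} therefore gives
\[
\delta^2\lesssim\frac\delta{N^2}+\frac\delta{\sqrt{TN}}+
\begin{cases}
T^{-1/2}N^{-3/2}&\text{in the general case},\\
T^{-1/2}N^{-1}\delta^{1/2}&\text{in the contracting case}.
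\end{cases}
\]
In both cases $\delta\lesssim r_T+N^{-2}$. This proves \eqref{eq:main}.

If $N\ge\sqrt T$, then $\sqrt T\,r_T\le2N^{-1/4}$ in both cases, and (i) follows. If $N\le C\sqrt T$ along a subsequence, then $Nr_T=\mathcal O(N^{-1/4})$ along it. So $N(\hat\theta_T^N-\hat\theta_T)\to-I^{-1}\gamma$ along that subsequence, which gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
We have $2\ell_T^{2N}-\ell_T^N=\ell_T+2\cE^{2N}-\cE^N$. Apply Theorem~\ref{thm:surface} to both filters. The preceding argument, with $f_T=\ell_T/T$ and $\theta_T^\circ=\hat\theta_T$, gives the bound. Finally, $\sqrt T(r_T+N^{-2})$ is the sum of $N^{-1/2}$, $(T/N^4)^{1/2}$, and either $(T/N^3)^{1/4}$ in the general case or $(T/N^4)^{1/6}$ in the contracting case.
\end{proof}

\section{Proofs for the Example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}(i)]
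Assumption (A1) is clear. The distribution function of $M(x,\cdot)$ is $z+\epsilon(2x-1)(z^2-z)$. Its inverse is $\epsilon$-Lipschitz in $x$, and has slope between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$ in its argument. This gives (A2), and (C) when $\omega=0$. The signal is uniformly ergodic, so (A3) holds.

Both $\eta_n$ and $h_n$ are proportional to functions of the form $1+\epsilon\,a(\theta)(2x-1)$. The truncation argument of Lemma~\ref{lem:ergodic} bounds the coefficients $a$ in $C^2(\Theta)$, uniformly in $n$, $T$, $\epsilon$ and the data. Hence, up to errors that are $\mathcal O(\epsilon)$ in $C^2(\Theta)$,
\[
\lambda_n=\frac{1+\theta y_n/2}2,\qquad H_n(x)=\frac{1+\theta y_nx}{1+\theta y_n/2},\qquad\eta_n\big((H_n-1)^2\big)=\frac{\theta^2}{12(1+\theta y_n/2)^2}.
\]
For small $\epsilon$ this shows that $\partial_\theta^2\ell_\infty\le-c$ and $\partial_\theta\Gamma_\infty\ge c$ on $\Theta$. Fixing the initial state changes the likelihood by a bounded factor, so Jensen's inequality shows that $3/8$ maximizes $\ell_\infty$. Thus (A4) holds and $\gamma>0$.
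\end{proof}

The same formula for $H_{n+1}$ shows that, for $n<T$, the affine function $h_n$ satisfies
\begin{equation}\label{eq:slope}
|\partial_xh_n|=2\epsilon\Big|\int(2z-1)H_{n+1}(z)\,dz\Big|\ge c\epsilon.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:example}(ii)]
In both cases $\delta\sim N^{-\beta}$, and each of $\sigma/\delta$ and $N\delta$ is bounded by a negative power of $N$. Apply Lemma~\ref{lem:coupling} with $\varphi_n(x)=(2x-1)G_n(x)$. The statements in Steps 1--3 hold w.h.p.

\emph{Step 1: the distribution functions differ.} The constants in this step are absolute. Let $\Upsilon_n$ be the absolute difference between the means of $2x-1$ under $\bar\eta_n^N$ and $\bar\eta_n'^N$. Then $\|\mu_n-\mu_n'\|=\epsilon\Upsilon_{n-1}$ and
\[
\Upsilon_n\le C\big(\delta+\epsilon\Upsilon_{n-1}+|\zeta_n(G_n)|+|\zeta_n(\varphi_n)|\big).
\]
The last two terms are $o(\delta)$. For small $\epsilon$ we obtain $\|\mu_n-\mu_n'\|\le C\epsilon\delta$. So the fraction in \eqref{eq:R} is at most $C\epsilon\delta+o(\delta)$ in absolute value. Next, with $\nu=\eta_n'^N$ and $\bar x=\int x\,\nu(dx)$,
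\[
\bar F_n^\circ(z)-\bar F_n'(z)=\frac{(\theta-\theta')y_n\int_{[0,z]}(x-\bar x)\,\nu(dx)}{(1+\theta y_n\bar x)(1+\theta'y_n\bar x)}.
\]
By \eqref{eq:e1}, the integral is $-z(1-z)/2+\mathcal O(\epsilon)+o(1)$. Hence $|R_n|\ge c\delta$ on $[1/4,3/4]$, while $\|R_n\|\le C\delta=o(1/N)$. In \eqref{eq:cdf}, $F_n-F_n'$ is a multiple of $1/N$, and its coefficient is at least $1/2$. Therefore, for $n\ge1$,
\begin{equation}\label{eq:lower}
|\bar F_n-\bar F_n'|\ge c\delta\ \text{ on }[1/4,3/4],\qquad|\bar F_n-\bar F_n'|\ge\tfrac14|F_n-F_n'|\ \text{ on }\mathsf X.
\end{equation}

\emph{Step 2: mass must cross gaps.} Let $\mathsf S$ be the set of points of $[1/4,3/4]$ at distance at least $1/(8N)$ from every $X_n^i$. It has measure at least $1/4$. If the interval between $Q_n(u)$ and $Q_n'(u)$ meets $\mathsf S$, its length is at least $1/(8N)$. Thus
\begin{equation}\label{eq:w2}
w_{n,2}^2\ge\frac1{8N}\int_{\mathsf S}|\bar F_n-\bar F_n'|\ge\frac{c\delta}N.
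\end{equation}

\emph{Step 3: instability.} Let $\omega\ge1$ and $n\ge2$. The simulator is $2\omega$-Lipschitz, and $\E|\psi(x,V_1)-\psi(x',V_1)|\ge\omega|x-x'|/2$ when $|x-x'|$ is small. Let $\pi(z)$ be the probability, given $\cF_{n-1}$, that $z$ separates $X_n^1$ from $X_n'^1$. Since $w_{n-1,\infty}\lesssim1/N$,
\[
\pi(z)\le5\omega w_{n-1,1}\le\tfrac12,\qquad\int\pi(z)\,dz\ge\tfrac12\omega w_{n-1,1}.
\]
By concavity, $\int\min\{1,N\pi(z)\}dz\ge\frac1{10}\min\{1,N\omega w_{n-1,1}\}$.

Now $N(F_n-F_n')(z)$ is a sum of $N$ conditionally i.i.d.\ variables in $\{-1,0,1\}$, each non-zero with probability $\pi(z)$. Consider the sum of the first $k=\min\{N,\lfloor1/(2\pi(z))\rfloor\}$ of them. It is zero with probability at least $1/2$, and non-zero with probability at least $k\pi(z)/2$. Conditioning on the remaining variables, the full sum is non-zero with probability at least $k\pi(z)/2\ge\frac18\min\{1,N\pi(z)\}$. Hence
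\[
\E\Big[\int|F_n-F_n'|\,\Big|\,\cF_{n-1}\Big]\ge\tfrac1{80}\min\{N^{-1},\omega w_{n-1,1}\}.
\]
Changing one pair of particles changes the integral by $\lesssim N^{-2}$. By McDiarmid's inequality, its deviation from the conditional mean is $\lesssim N^{-3/2}$. If $\beta<3/2$ this is $o(\delta)$, whereas $w_{n-1,1}\ge c\delta$ by \eqref{eq:lower}. Using \eqref{eq:lower} again,
\[
w_{n,1}\ge c_0\min\{N^{-1},\omega w_{n-1,1}\}
\]
with an absolute constant $c_0$. If $\omega\ge2/c_0$, it follows that
\begin{equation}\label{eq:floor}
w_{n,2}\ge w_{n,1}\ge c_0/N\qquad\text{for }n\ge CL.
\end{equation}

\emph{Step 4: the variance.} Constants may now depend on $\epsilon$ and $\omega$. Put $w^2=\delta/N$ in the first case and $w^2=N^{-2}$ in the second. In both, $\delta/w$ is bounded by a negative power of $N$.

The variable $Y_n^0$ of Lemma~\ref{lem:mart} is the conditionally centred average of $N$ i.i.d.\ terms
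\[
\frac{H_n(X_n^i)-H_n(X_n'^i)}{\mu_n(H_n)}+\mathcal O(\delta).
\]
By Lemma~\ref{lem:coupling}, their mean given $\cF_{n-1}$ is w.h.p.\ $\lesssim\delta$ in absolute value. Given also $U_n^i=u$, their mean is
\[
\frac{h_{n-1}(Q_{n-1}(u))-h_{n-1}(Q'_{n-1}(u))}{\mu_n(H_n)}+\mathcal O(\delta).
\]
By \eqref{eq:slope}, together with \eqref{eq:w2} or \eqref{eq:floor}, we get $\E[(Y_n^0)^2]\ge cw^2/N$ for $CL\le n\le T$.

Since $Y_n$ and $Y_n^0$ are bounded, Lemma~\ref{lem:mart} gives $\E[(Y_n-Y_n^0)^2]\lesssim\delta^2/N$. So $\E[(d_n-d_n')^2]\ge cw^2/N$ for the same $n$. These martingale differences are orthogonal, and $T\ge N$, so their sum has variance at least $cTw^2/N$. With $J>\kappa+3$, the remainder in Lemma~\ref{lem:expansion} is negligible, and the result follows.
\end{proof}

\end{document}
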